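\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\DA}{DA}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\law}{law}

\begin{document}

\title{A first moment criterion and the optimal rate for propagation of chaos with heavy-tailed kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
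\maketitle

\begin{abstract}
We determine how the tails of the drift kernel of a McKean--Vlasov particle system govern its convergence. The kernel is merely measurable and may depend on the past. Let $\Xi$ be its $L^2$ norm in time along two independent copies of the nonlinear process. Under a first moment condition, uniform in each of the two variables, we prove that the nonlinear process is unique and that the trajectories of $k$ out of $N$ particles are within total variation distance
$$Ck\,\big(N^{-1}+\E[\Xi\min(1,\Xi/N)]\big)$$
of $k$ independent copies of it.

The rate $k/N$, known for kernels with Gaussian tails, thus only requires a finite variance. When $\Xi$ is attracted to a stable law of index $\alpha\in(1,2)$, the rate is $kN^{1-\alpha}$ up to a slowly varying factor. The order in $N$ is optimal for every non-degenerate law of $\Xi$. We also show that the critical index for the central limit theorem is $3/2$ rather than $2$.

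The results cover all square integrable forces and, for relativistic particles, all forces bounded by $C(1+|z|^{-a})$ with $a<d-\frac12$. This includes gravitation in every dimension $d\ge2$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns mean-field particle systems in which the force exerted by one particle on another is a heavy-tailed random variable. We ask whether such a system still approximates its McKean--Vlasov equation, and how fast.

Fix $T>0$. A trajectory is an element $x=(x_*,(x_t)_{t\le T})$ of $\cC:=E\times C([0,T];\R^d)$, where the mark $x_*$ belongs to a Polish space $E$. We set $\cF_t:=\sigma(x_*,x_s;\,s\le t)$ and fix a law $\lambda$ for the initial data $(x_*,x_0)$. A \emph{kernel} is any progressively measurable map $\beta:[0,T]\times\cC\times\cC\to\R^d$. The particle system is
\begin{equation}\label{eq:particles}
X^{i,N}_t=X^{i,N}_0+\int_0^t\frac1{N-1}\sum_{j\ne i}\beta_s(X^{i,N},X^{j,N})\,ds+W^i_t,\qquad 1\le i\le N,
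\end{equation}
with independent Brownian motions and i.i.d.\ initial data of law $\lambda$. Its expected limit solves, with the same initial law,
\begin{equation}\label{eq:MV}
X_t=X_0+\int_0^t\int_\cC\beta_s(X,y)\,\mu(dy)\,ds+W_t,\qquad \mu=\law(X).
\end{equation}
Marks and dependence on the past allow us to include second order dynamics, see Section~\ref{sec:forces}. By a \emph{solution} we always mean a weak solution whose drift almost surely belongs to $L^2[0,T]$, and we identify it with its law.

Olivero and Talay~\cite{OT} built a test for the domain of attraction of a random variable in order to examine, on simulations of~\eqref{eq:particles}, the moments of $\beta(x,X)$ under $\mu$. They relate the first moment to the existence of the limit, and the second moment to the central limit theorem and to the weak convergence rate of $X^{1,N}$. Their procedure takes propagation of chaos as a working assumption. This leaves the question of what these moments, or the domain of attraction, imply for the particle system.

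The general results on rates require much more than a first or second moment. Lacker~\cite{Lacker} obtains the optimal rate $k/N$ for $k$ particles when the kernel has Gaussian tails, and methods based on relative entropy need at least a square integrable drift. The results which go beyond square integrability exploit the structure of specific models. We review them in Remark~\ref{rem:literature}.

For an interval $I$ we write $\|u\|_I:=(\int_I|u_t|^2dt)^{1/2}$ and $\|u\|:=\|u\|_{[0,T]}$. Given a solution $\mu$ to~\eqref{eq:MV}, set
$$
\kappa(I):=\max\Big\{\sup_{x\in\cC}\int\|\beta(x,y)\|_I\,\mu(dy),\ \ \sup_{y\in\cC}\int\|\beta(x,y)\|_I\,\mu(dx)\Big\}.
$$
The first term is the mean force felt by a given trajectory. It is a pathwise version of the quantity considered in~\cite{OT}. The second term is the mean force exerted by a given trajectory. Our only assumption involves a universal constant $\kappa_0>0$, defined in~\eqref{eq:kappa0}:
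\begin{equation}\tag{H}\label{H}
\text{there exist $0=t_0<\dots<t_L=T$ such that $\kappa(I_l)\le\kappa_0$ for each $I_l:=[t_{l-1},t_l]$.}
\end{equation}
It holds as soon as $\kappa(I)$ tends to $0$ with the length $|I|$. The convergence rate depends on the law of a single real random variable. With $X,X'$ independent of law $\mu$, we set
$$
\Xi:=\|\beta(X,X')\|,\qquad \rho_N:=\frac1N+\E\Big[\Xi\,\min\Big(1,\frac\Xi N\Big)\Big].
$$
Under~\eqref{H} one has $\E\,\Xi\le L\kappa_0$, and therefore $\rho_N\to0$.

For an attractive singular kernel, \eqref{eq:particles} may have no solution, and a simulation uses a cut-off anyway. We thus let the $N$ particles interact through any kernel $\beta^N$ such that $|\beta^N|\le|\beta|$ and such that the particle system has a solution. Every bounded $\beta^N$ dominated by $\beta$ is allowed, however large its bound. So is $\beta^N=\beta$ whenever~\eqref{eq:particles} is solvable. We denote by $P^{N,k}$ the law on $\cC^k$ of the first $k$ particles, and we set
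$$\eta_N:=\E\,\|\beta^N(X,X')-\beta(X,X')\|,$$
which vanishes when there is no cut-off. The main theorem reads as follows.

\begin{thm}\label{thm:main}
Let $\mu$ be a solution to~\eqref{eq:MV} which satisfies~\eqref{H}. Then~\eqref{eq:MV} has no other solution, and for all $N\ge2$ and $1\le k\le N$,
$$\|P^{N,k}-\mu^{\otimes k}\|_{TV}\le C\,k\,(\rho_N+\eta_N),$$
where $C$ depends on $L$ only.
\end{thm}

If $\E\,\Xi^2<\infty$, then $\rho_N=O(1/N)$. If $\Xi$ belongs to the domain of attraction $\DA(\alpha)$ of a stable law of index $\alpha\in(1,2]$, then $\rho_N$ equals $N^{1-\alpha}$ times a slowly varying function.

\textbf{The proof rests on the fact that the first moment condition~\eqref{H} yields a closed inequality for the Hellinger distance between the system and the same system with one particle removed.} The same fact gives Gaussian fluctuations for kernels with infinite variance. Set
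$$b_t(x):=\int\beta_t(x,y)\,\mu(dy),\qquad B_t(x):=x_t-x_0-\int_0^tb_s(x)\,ds,$$
and, for a bounded measurable function $\phi$ on $\cC$,
$$A\phi(y):=\E_\mu\Big[\phi(X)\int_0^T\big(\beta_t(X,y)-b_t(X)\big)\cdot dB_t\Big].$$

\begin{thm}\label{thm:clt}
Assume~\eqref{H}, $\eta_N=O(\rho_N)$, and $\E\,\Xi^p<\infty$ for some $p>3/2$. Then $\Id-A$ is invertible on the space of bounded measurable functions on $\cC$. For each real function $f$ in this space,
$$\frac1{\sqrt N}\sum_{i=1}^N\big(f(X^{i,N})-\mu(f)\big)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N\Big(0,\Var_\mu\big((\Id-A)^{-1}f\big)\Big).$$
\end{thm}

The next result shows that the rate $\rho_N$ and the exponent $3/2$ cannot be improved. It also shows that moments of $\beta(x,X)$ alone, without the second term in $\kappa(I)$, do not ensure propagation of chaos.

\begin{thm}\label{thm:sharp}
In each of the following statements, \eqref{eq:particles} and~\eqref{eq:MV} have unique solutions and $\beta^N=\beta$.
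\begin{enumerate}
\item For every non-constant integrable random variable $G\ge0$ there is a model satisfying~\eqref{H} for which $\Xi$ has the law of $G$ and $\|P^{N,1}-\mu\|_{TV}\ge c\rho_N$, for some $c>0$ and all large $N$.
\item Suppose that $\P(G>r)=r^{-\alpha}$ for $r\ge1$, where $1<\alpha<2$. In the same model, for $N$ large and $k\le N/2$,
$$\|P^{N,k}-\mu^{\otimes k}\|_{TV}\ge c\min\big(1,k\rho_N(\log N)^{-\alpha}\big).$$
If $\alpha\le3/2$, the convergence in Theorem~\ref{thm:clt} fails for some $f$.
\item For every $p\in[1,2)$ there is a model such that $\sup_x\int\|\beta(x,y)\|_I^p\,\mu(dy)\le C|I|^{p/2}$ for all $I$, whereas $X^{1,N}_T\to\infty$ in probability.
\end{enumerate}
\end{thm}

As an application, consider a force $K$ and a limit whose spatial density stays bounded. We obtain the rate $k/N$ for every $K\in L^2+L^\infty$. For relativistic particles we obtain a polynomial rate whenever $|K(z)|\le C(1+|z|^{-a})$ with $a<d-\frac12$. No sign, symmetry, potential or regularity is required. For gravitation in dimension three the rate is $kN^{-1/3}$.

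\paragraph*{Plan of the paper:}
Section~\ref{sec:reminders} collects the classical tools which we use.

Section~\ref{sec:auxiliary} introduces systems in which some particles are replaced by their mean field.

Section~\ref{sec:rate} deduces Theorem~\ref{thm:main} from an estimate on the cost of this replacement.

Section~\ref{sec:cost} establishes that estimate.

Section~\ref{sec:clt} contains the proof of Theorem~\ref{thm:clt}.

Section~\ref{sec:examples} contains the proof of Theorem~\ref{thm:sharp} and the application to singular forces.

After a discussion of the scope of the results, the Appendix provides a lemma on exponential martingales and a local existence result for~\eqref{eq:MV}.

\section{A few reminders on Girsanov transforms and heavy tails}\label{sec:reminders}

For a signed measure $\nu$ we denote by $|\nu|_t$ the supremum of $|\nu(F)|$ over the $\cF_t$-measurable functions with $|F|\le1$, and we set $\|\nu\|_{TV}:=|\nu|_T$. For a continuous local martingale $M$ starting from $0$ we write $\cE(M):=\exp(M-\frac12\langle M\rangle)$. Let $\mu^0$ be the law on $\cC$ of the Brownian motion with initial data of law $\lambda$.

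We use Girsanov's theorem in the following form, see Liptser and Shiryaev~\cite[Chap.~7]{LS}.

\begin{thm}\label{thm:girsanov}
Let $u$ be a progressively measurable drift on $\cC^n$ such that $\|u\|<\infty$ almost surely under $(\mu^0)^{\otimes n}$. There is at most one solution with drift $u$ and initial law $\lambda^{\otimes n}$. If it exists, it is equivalent to $(\mu^0)^{\otimes n}$. It does exist when $\|u\|$ is bounded.

Let $Q$ and $P$ be the solutions for two such drifts $u$ and $u+v$, and let $W$ be the driving Brownian motion under $Q$. The density of $P$ with respect to $Q$ on $\cF_t$ is $\cE(\int v\cdot dW)_t$.
\end{thm}

Integrals such as $b_t(x)$ are set to $0$ where they do not converge absolutely. Under~\eqref{H}, Minkowski's inequality gives $\|b(x)\|_{I_l}\le\kappa_0$ for every $x$. Thus $\mu$ is equivalent to $\mu^0$, and $B$ is a Brownian motion under $\mu$. The martingale representation property is preserved by equivalent changes of measure~\cite[Chap.~III]{JS}. Hence every variable in $L^2(\mu^{\otimes k})$ is the sum of an $\cF_0$-measurable variable and of stochastic integrals with respect to the $k$ copies of $B$.

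We measure sizes with the function
$$\Phi(r):=\min(r,r^2),\qquad r\ge0.$$
It is increasing and $s\mapsto\Phi(\sqrt s)$ is concave, so that
\begin{equation}\label{eq:subadd}
\Phi\Big(\big(\textstyle\sum_ir_i^2\big)^{1/2}\Big)\le\sum_i\Phi(r_i),\qquad\Phi(r+s)\le2\Phi(r)+2\Phi(s).
\end{equation}
If $P=ZQ$, then $\E_Q\Phi(|Z-1|)$ is comparable to the squared Hellinger distance between $P$ and $Q$. The next lemma is a variant of the classical bounds in terms of Hellinger processes~\cite[Chap.~V]{JS}. Its proof is in Appendix~\ref{app:exp}.

\begin{lem}\label{lem:exp}
There is a universal constant $C_0\ge1$ with the following property. For every continuous local martingale $M$ starting from $0$, with $Z:=\cE(M)$ and $\Sigma:=\langle M\rangle_t^{1/2}$,
\begin{align}
\E|M_t|+\E|Z_t-1|&\le C_0\,\E\Sigma,\label{eq:first-order}\\
\E\,\Phi(|Z_t-1|)+\E|Z_t-1-M_t|&\le C_0\,\E\,\Phi(\Sigma).\label{eq:second-order}
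\end{align}
\end{lem}

The constant in~\eqref{H} is
\begin{equation}\label{eq:kappa0}
\kappa_0:=\frac1{52\,C_0}.
\end{equation}
We pass from one interval to the next by the following implication, which is proved by induction for finite non-negative numbers $u_1,\dots,u_L$:
\begin{equation}\label{eq:gronwall}
u_l\le\frac12\sum_{j\le l}u_j+c\ \text{ for all }l\qquad\Longrightarrow\qquad u_l\le2^lc\ \text{ for all }l.
\end{equation}

Finally, we recall from Feller~\cite[Chaps.~VIII and IX]{Feller} how domains of attraction translate in terms of $\rho_N$. For $1<\alpha<2$, one has $\Xi\in\DA(\alpha)$ if and only if $\P(\Xi>r)=r^{-\alpha}H(r)$ with $H$ slowly varying. Karamata's theorem then gives
\begin{equation}\label{eq:DA}
\rho_N\sim\frac{\alpha}{(2-\alpha)(\alpha-1)}\,N^{1-\alpha}H(N).
\end{equation}
If $\Xi\in\DA(2)$, then $U(r):=\E[\Xi^2\ind{\Xi\le r}]$ is slowly varying and $\rho_N\sim(1+U(N))/N$.

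\section{A family of auxiliary particle systems}\label{sec:auxiliary}

In Sections~\ref{sec:auxiliary} to~\ref{sec:cost} we assume~\eqref{H} and fix $N\ge2$. The letter $C$ denotes constants which depend on $L$ only. We set
$$m:=N-1,\qquad\eps:=\rho_N+\eta_N.$$

\begin{lem}\label{lem:bounded}
Replace $\beta^N$ by $\beta^N\ind{|\beta^N|\le R}$. As $R\to\infty$, the law of the $N$ particles converges in total variation to the original law, and the corresponding cut-off error converges to $\eta_N$.
\end{lem}

\begin{proof}
Since $\E\,\Xi<\infty$, the difference of the two kernels tends to $0$ for the norm $\|\cdot\|$, both $\mu^{\otimes2}$-almost everywhere and in $L^1(\mu^{\otimes 2})$. This gives the second claim. By Theorem~\ref{thm:girsanov}, the densities with respect to $\mu^{\otimes N}$ converge in probability. They all have mean one, so Scheff\'e's lemma gives the first claim.
\end{proof}

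\emph{We therefore assume, in the proofs of Theorems~\ref{thm:main} and~\ref{thm:clt}, that $\beta^N$ is bounded.} No estimate will depend on its bound. Set
$$b^N(x):=\int\beta^N(x,y)\,\mu(dy),\qquad e:=b^N-b,\qquad g(x,y):=\beta^N(x,y)-b^N(x).$$
Then $\int g(x,y)\mu(dy)=0$ and $\int\|e\|\,d\mu\le\eta_N$. In addition, for each $l$,
\begin{equation}\label{eq:g-schur}
\sup_x\int\|g(x,y)\|_{I_l}\,\mu(dy)\le2\kappa_0,\qquad\sup_y\int\|g(x,y)\|_{I_l}\,\mu(dx)\le2\kappa_0.
\end{equation}
Since $m\Phi(r/m)=r\min(1,r/m)$ and $\|g\|\le\|\beta\|+L\kappa_0$, we also deduce from~\eqref{eq:subadd} that
\begin{equation}\label{eq:g-rho}
\iint m\,\Phi\big(\|g(x,y)\|/m\big)\,\mu(dx)\mu(dy)\le C\eps.
\end{equation}

\begin{defi}
For $0\le n\le N$, let $P_n$ be the law on $\cC^n$ of the system with initial law $\lambda^{\otimes n}$ in which the particle $X^i$ has drift
$$b^N(X^i)+\frac1m\sum_{j\le n,\ j\ne i}g(X^i,X^j).$$
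For $0\le n\le m$, the centred field created by the first $n$ particles is
$$S_n(x):=\frac1m\sum_{j\le n}g(x,X^j),\qquad x\in\cC.$$
\end{defi}

Each $P_n$ is exchangeable, and $P_N$ is the law of our particle system. Under $P_n$, each of the $N-n$ missing particles has been replaced by its average effect.

For $1\le k\le n\le N$ we compare $P_n$ with
$$Q_{n,k}:=P_{n-k}\otimes\mu^{\otimes k}.$$
Let $\mathcal R:=\{n-k+1,\dots,n\}$ be the set of removed indices. Under $Q_{n,k}$ the driving Brownian motions are denoted by $W^i$ for $i\le n-k$, and they are $B^i:=B(X^i)$ for $i\in\mathcal R$. For $i\le n$ set
$$V_i:=\frac1m\sum_{j\in\mathcal R\setminus\{i\}}g(X^i,X^j).$$
By Theorem~\ref{thm:girsanov}, the density of $P_n$ with respect to $Q_{n,k}$ on $\cF_t$ is $\cE(M^{n,k})_t$, where
\begin{equation}\label{eq:M}
M^{n,k}:=\sum_{i\in\mathcal R}\int\big(e(X^i)+S_{n-k}(X^i)+V_i\big)\cdot dB^i+\sum_{i\le n-k}\int V_i\cdot dW^i.
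\end{equation}
Changes of measure which decouple a few particles from the others were introduced, under the name of partial Girsanov transforms, by Jabir, Talay and Toma\v{s}evi\'c~\cite{JTT}.

\section{The convergence rate of the particle system}\label{sec:rate}

Theorem~\ref{thm:main} relies on the following estimate, which is proved in Section~\ref{sec:cost}.

\begin{prop}\label{prop:cost}
For all $1\le k\le n\le N$ one has
$$\E_{Q_{n,k}}\Phi\big(\langle M^{n,k}\rangle_T^{1/2}\big)\le Ck\eps.$$
\end{prop}

This bounds a squared Hellinger distance, so it directly gives the rate $\sqrt{k\eps}$ in total variation. To remove the square root, we expand the density to first order and average over the other particles.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Uniqueness.} Let $\nu$ be a solution and set $v(x):=\int\beta(x,y)(\nu-\mu)(dy)$. For $s\in I_l$ the function $\beta_s(x,\cdot)$ is $\cF_{t_l}$-measurable. Thus~\eqref{H} gives
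$$\int\|v(x)\|_{I_l}\,\mu(dx)\le\kappa_0\,|\nu-\mu|_{t_l}.$$
In particular $\|v\|<\infty$ $\mu$-almost surely, and Theorem~\ref{thm:girsanov} applies. By~\eqref{eq:first-order},
$$|\nu-\mu|_{t_l}\le C_0\kappa_0\sum_{j\le l}|\nu-\mu|_{t_j},$$
and~\eqref{eq:gronwall} shows that $\nu=\mu$.

\emph{Step 2: A first order expansion.} Let $\pi_n$ be the law of one particle under $P_n$, with $\pi_0:=\mu$, and set $d_l:=\max_{n\le N}|\pi_n-\mu|_{t_l}$. For $n\le m$, the mean of the centred field is
$$\overline S_n(x):=\E_{P_n}S_n(x)=\frac nm\int g(x,y)\,(\pi_n-\mu)(dy).$$
In view of~\eqref{eq:g-schur},
\begin{equation}\label{eq:Sbar}
\int\|\overline S_n(x)\|_{I_l}\,\mu(dx)\le2\kappa_0d_l.
\end{equation}

Let $F$ be an $\cF_{t_l}$-measurable function of $(X^i)_{i\in\mathcal R}$ with $|F|\le1$, and write $Q=Q_{n,k}$. By~\eqref{eq:second-order} and Proposition~\ref{prop:cost},
$$\big|\E_{P_n}F-\mu^{\otimes k}(F)-\E_Q[FM^{n,k}_{t_l}]\big|\le Ck\eps.$$
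Represent $F$ by stochastic integrals with respect to $(B^i)_{i\in\mathcal R}$. The integrands depend on $(X^i)_{i\in\mathcal R}$ only, and under $Q$ these particles are independent of the others. It\^o's isometry then shows that the second sum in~\eqref{eq:M} does not contribute to $\E_Q[FM^{n,k}_{t_l}]$, and that $S_{n-k}$ may be replaced by $\overline S_{n-k}$ in the first sum. We apply~\eqref{eq:first-order} to the remaining integrals and use~\eqref{eq:Sbar}. This gives
\begin{equation}\label{eq:expansion}
\big|\E_{P_n}F-\mu^{\otimes k}(F)\big|\le Ck\eps+2C_0\kappa_0\,k\sum_{j\le l}d_j+C_0\,\E_Q\Big(\sum_{i\in\mathcal R}\|V_i\|^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: One particle.} For $k=1$ the last term in~\eqref{eq:expansion} vanishes. Taking the supremum over $F$ and $n$ gives $d_l\le\frac12\sum_{j\le l}d_j+C\eps$. By~\eqref{eq:gronwall}, $d_l\le C\eps$ for all $l$.

\emph{Step 4: Several particles.} It remains to bound the last term in~\eqref{eq:expansion}. Under $Q$ and given $X^i$, the variable $V_i$ is a sum of independent centred terms. We use the inequality $r\le s+s\Phi(r/s)$ with $s=k/m$, then~\eqref{eq:subadd}, and then the elementary Lemma~\ref{lem:sums} below. We obtain
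$$\E_Q\Big(\sum_{i\in\mathcal R}\|V_i\|^2\Big)^{1/2}\le\frac km+\frac{2k^3}m\iint\Phi(\|g\|/k)\,d\mu\,d\mu.$$
As $k\le2m$, one has $\frac{k^2}m\Phi(r/k)=\min(rk/m,r^2/m)\le2m\Phi(r/m)$. By~\eqref{eq:g-rho}, the right-hand side above is at most $Ck\eps$. We conclude by taking $n=N$ and $l=L$ in~\eqref{eq:expansion}.
\end{proof}

\begin{remark}[Tests on simulated particles]
By Theorem~\ref{thm:main}, the rejection probability of any test applied to $k$ particles differs by at most $Ck(\rho_N+\eta_N)$ from its value for an i.i.d.\ sample of $\mu$. Under~\eqref{H} and if $\eta_N\to0$, the statements of~\cite{OT} on the level and the power of their test therefore hold for interacting particles, when $N$ is sent to infinity first. The test can in particular be applied to the variables $\|\beta(X^{2i-1,N},X^{2i,N})\|$. Its null hypothesis $\Xi\in\DA(2)$ then corresponds to $\rho_N=N^{-1+o(1)}$, and an alternative of index $\alpha\in(1,2)$ to $\rho_N=N^{1-\alpha+o(1)}$.
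\end{remark}

\begin{remark}[Related results in the literature]\label{rem:literature}
Lacker~\cite{Lacker} bounds the relative entropy of $P^{N,k}$ by $C(k/N)^2$ under a transport inequality, which holds for exponentially square integrable kernels. Hao, Zhang and Zhao~\cite{HZZ} obtain entropy estimates on path space, and fluctuations, for kinetic kernels of Kato type.

Bresch, Duerinckx and Jabin~\cite{BDJ} prove propagation of chaos, without a rate and even without noise, for second order systems with arbitrary locally square integrable forces. A companion paper by the last two authors, described in~\cite{BDJ}, treats fluctuations and the planar Coulomb force. For square integrable forces deriving from a suitable potential, Duerinckx and Jabin~\cite{DJ} obtain the rate $1/N$ and a central limit theorem for time marginals on a short time interval. Nam and Nguyen~\cite{NN} extend the duality method of~\cite{BDJ} to potential forces less singular than $|z|^{-(d+1)/2}$.

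Repulsive Coulomb and Riesz systems with velocity noise are studied by Bresch, Jabin and Soler~\cite{BJS}, Feng and Wang~\cite{FW}, Jiang and Wu~\cite{JW1,JW2}, and Zhang and Wu~\cite{ZW}. These works allow unbounded velocities, and our results do not contain theirs. We do not know of an earlier result which gives the optimal rate for general kernels of infinite variance, or which identifies the exponent $3/2$.

The form of the variance in Theorem~\ref{thm:clt} is the classical one of Sznitman~\cite{Sznitman} and Shiga and Tanaka~\cite{ST}. The leave-one-out computations of the next two sections are borrowed from Stein's method.
\end{remark}

\section{The cost of removing particles: Proof of Prop.~\ref{prop:cost}}\label{sec:cost}

\subsection{Two elementary lemmas}

In a Hilbert space, let $J(v):=v/\max(1,\|v\|)$ be the projection onto the unit ball. It satisfies
\begin{equation}\label{eq:J}
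\langle v,J(v)\rangle=\Phi(\|v\|),\qquad\|J(v)\|^2\le\Phi(\|v\|),\qquad\langle w,J(v+w)-J(v)\rangle\le2\Phi(\|w\|).
\end{equation}
The last inequality holds because $J$ is $1$-Lipschitz and bounded by $1$. Our first lemma is an inequality of von Bahr--Esseen type.

\begin{lem}\label{lem:sums}
Let $Y_1,\dots,Y_k$ be independent, integrable and centred random variables in a separable Hilbert space. Then $\E\,\Phi(\|\sum_iY_i\|)\le2\sum_i\E\,\Phi(\|Y_i\|)$.
\end{lem}

\begin{proof}
Let $S:=\sum_iY_i$. Since $\E\langle Y_i,J(S-Y_i)\rangle=0$, we have
$\E\,\Phi(\|S\|)=\sum_i\E\langle Y_i,J(S)-J(S-Y_i)\rangle$. It remains to use~\eqref{eq:J}.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $P=ZQ$ and $Q$ be probability measures, and set $\Delta:=\E_Q\Phi(|Z-1|)$. If $|F|\le c$, then
$$|\E_PF-\E_QF|\le c\,\Delta+c^{-1}\E_QF^2.$$
In particular, $\E_PF\le2\,\E_QF+c\,\Delta$ when $0\le F\le c$.
\end{lem}

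\begin{proof}
For $r\ge0$ and $0\le s\le1$ one has $rs\le\Phi(r)+s^2$. Take $r=|Z-1|$ and $s=|F|/c$.
\end{proof}

\subsection{A closed inequality for the removal of one particle}

We introduce two families of finite numbers:
\begin{align*}
\Delta_{n,l}&:=\E_{Q_{n,1}}\Phi\big(|\cE(M^{n,1})_{t_l}-1|\big),&&1\le n\le N,\\
a_{n,l}&:=\E_{P_n}\int\Phi\big(\|S_n(x)\|_{I_l}\big)\,\mu(dx),&&0\le n\le m.
\end{align*}
The first one measures the cost of removing a particle, and the second one the size of the centred field. Let $\Delta_l$ and $a_l$ be their maxima over $n$. We also set
$$\theta_l(y):=\int m\,\Phi\Big(\frac{\|g(x,y)\|_{I_l}}m\Big)\mu(dx),\qquad\theta'_l(x):=\int m\,\Phi\Big(\frac{\|g(x,y)\|_{I_l}}m\Big)\mu(dy).$$
These two functions are $\cF_{t_l}$-measurable. They take values in $[0,2\kappa_0]$ by~\eqref{eq:g-schur}, and their means under $\mu$ are at most $C\eps$ by~\eqref{eq:g-rho}. Lemma~\ref{lem:transfer}, applied to $P_n$ and $Q_{n,1}$ on $\cF_{t_l}$, gives
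\begin{equation}\label{eq:theta}
\max\big(\pi_n(\theta_l),\pi_n(\theta'_l)\big)\le C\eps+2\kappa_0\Delta_l,\qquad0\le n\le N.
\end{equation}

\begin{lem}\label{lem:closed}
For every $l$ one has $a_l+\Delta_l\le C\eps$.
\end{lem}

\begin{proof}
\emph{Step 1: The cost controls the field.} Fix $1\le n\le m$. Scalar products, norms and the map $J$ are here those of $L^2(I_l;\R^d)$. By~\eqref{eq:J} and exchangeability,
$$a_{n,l}=\frac nm\,\E_{P_n}\int\big\langle g(x,X^n),J(S_n(x))\big\rangle\,\mu(dx).$$
We have $S_n(x)=S_{n-1}(x)+g(x,X^n)/m$ and $n\le m$. The last inequality in~\eqref{eq:J} thus yields
\begin{equation}\label{eq:stein}
a_{n,l}\le|\E_{P_n}G|+2\pi_n(\theta_l),\qquad G:=\int\big\langle g(x,X^n),J(S_{n-1}(x))\big\rangle\,\mu(dx).
\end{equation}
The variable $G$ is $\cF_{t_l}$-measurable. The second bound in~\eqref{eq:g-schur} and the Cauchy--Schwarz inequality give
$$|G|\le2\kappa_0,\qquad G^2\le2\kappa_0\int\|g(x,X^n)\|_{I_l}\,\Phi\big(\|S_{n-1}(x)\|_{I_l}\big)\,\mu(dx).$$
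Under $Q_{n,1}$, the particle $X^n$ has law $\mu$ and is independent of $S_{n-1}$. Hence $\E_{Q_{n,1}}G=0$, and the first bound in~\eqref{eq:g-schur} gives $\E_{Q_{n,1}}G^2\le4\kappa_0^2\,a_{n-1,l}$. By Lemma~\ref{lem:transfer} with $c=2\kappa_0$,
$$|\E_{P_n}G|\le2\kappa_0\Delta_l+2\kappa_0a_l.$$
We insert this and~\eqref{eq:theta} into~\eqref{eq:stein} and recall that $a_{0,l}=0$. We get $a_l\le2\kappa_0a_l+6\kappa_0\Delta_l+C\eps$, and therefore
\begin{equation}\label{eq:a-Delta}
a_l\le12\kappa_0\Delta_l+C\eps.
\end{equation}

\emph{Step 2: The field controls the cost.} By~\eqref{eq:M},
$$\langle M^{n,1}\rangle_{t_l}=\sum_{j\le l}\Big(\|e(X^n)+S_{n-1}(X^n)\|_{I_j}^2+\frac1{m^2}\sum_{i<n}\|g(X^i,X^n)\|_{I_j}^2\Big).$$
We use~\eqref{eq:second-order} and~\eqref{eq:subadd}, and we integrate first with respect to $X^n$. This gives
$$\Delta_{n,l}\le C_0\sum_{j\le l}\Big(2\eta_N+2a_{n-1,j}+\frac{n-1}m\,\pi_{n-1}(\theta'_j)\Big).$$
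In view of~\eqref{eq:theta} and~\eqref{eq:a-Delta},
$$\Delta_l\le26\,C_0\kappa_0\sum_{j\le l}\Delta_j+C\eps=\frac12\sum_{j\le l}\Delta_j+C\eps.$$
The lemma follows from~\eqref{eq:gronwall} and~\eqref{eq:a-Delta}.
\end{proof}

\subsection{End of the proof of Proposition~\ref{prop:cost}}

Write $Q=Q_{n,k}$. By~\eqref{eq:M} and~\eqref{eq:subadd},
$$\E_Q\Phi\big(\langle M^{n,k}\rangle_T^{1/2}\big)\le4k\Big(\eta_N+\sum_la_l\Big)+4\sum_{i\le n}\E_Q\Phi(\|V_i\|).$$
The first term is at most $Ck\eps$ by Lemma~\ref{lem:closed}. For the second one we apply Lemma~\ref{lem:sums} conditionally on $X^i$.

For each of the $k$ indices $i\in\mathcal R$, inequality~\eqref{eq:g-rho} and $k-1\le m$ give
$$\E_Q\Phi(\|V_i\|)\le2(k-1)\iint\Phi(\|g\|/m)\,d\mu\,d\mu\le C\eps.$$
For each of the other indices, of which there are at most $m$, inequality~\eqref{eq:theta} and Lemma~\ref{lem:closed} give
$$\E_Q\Phi(\|V_i\|)\le\frac{2k}m\sum_l\pi_{n-k}(\theta'_l)\le\frac{Ck\eps}m.$$
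Summing these bounds proves the proposition.\qed

\section{A CLT for the empirical measure: Proof of Theorem~\ref{thm:clt}}\label{sec:clt}

In this section the constants may depend on the model and on $f$, but not on $N$. By Lemma~\ref{lem:bounded}, the reduction to bounded kernels can be made with an error at most $1/N$, both on the law of the whole system and on $\eta_N$. We may assume that $p\le2$, so that $\eps\le CN^{1-p}$. We set $\ell:=N^\delta$, where $\delta>0$ is so small that
\begin{equation}\label{eq:ell}
\ell^6\sqrt N\,\eps\longrightarrow0.
\end{equation}
We write $P:=P_N$ and $Q:=Q_{N,1}$. By Proposition~\ref{prop:cost} and~\eqref{eq:second-order}, Lemma~\ref{lem:transfer} applies to this pair with $\Delta\le C\eps$.

\subsection{The operator $A$}

Write $A=\sum_lA_l$, where $A_l$ is defined by restricting the stochastic integral to $I_l$. By~\eqref{eq:first-order} and~\eqref{H},
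$$\sup|A_l\phi|\le2C_0\kappa_0\sup|\phi|\le\tfrac12\sup|\phi|.$$
Truncating the kernel and using It\^o's isometry shows that $A_l\phi$ is a pointwise limit of $\cF_{t_l}$-measurable functions. The martingale property shows that $A_l$ vanishes on $\cF_{t_{l-1}}$-measurable functions. Thus $A_lA_j=0$ for $l>j$, and
$$\Id-A=(\Id-A_L)\cdots(\Id-A_1)$$
is invertible. Since $\E\,\Xi^{3/2}<\infty$, the H\"older and Burkholder--Davis--Gundy inequalities also give
\begin{equation}\label{eq:A-L3}
\mu(|A\phi|)\le C\|\phi\|_{L^3(\mu)}.
\end{equation}

Let $\phi:=(\Id-A)^{-1}f$. As $A$ vanishes on constants, we may assume that $\mu(\phi)=0$ and $|\phi|\le1$. Write
$$\E_\mu[\phi\,|\,\cF_t]=\phi_0+\int_0^th_s\cdot dB_s,$$
and set
$$\hat h_t:=h_t\ind{\|h\|_{[0,t]}<\ell},\qquad\hat\phi:=\phi_0+\int_0^T\hat h_s\cdot dB_s.$$
Then $\|\hat h\|\le\ell$. As $\hat\phi$ is the value of the above martingale at a stopping time, we can choose a version with $|\hat\phi|\le1$. The variable $\|h\|$ has moments of all orders, so $\mu(\hat\phi\ne\phi)$ tends to $0$ faster than any power of $N$. By It\^o's isometry and a truncation of the kernel,
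$$A\hat\phi(y)=\int\langle\hat h(x),\beta(x,y)-b(x)\rangle\,\mu(dx),$$
where the scalar product is that of $L^2[0,T]$. In particular $\mu(A\hat\phi)=0$. Letting $N\to\infty$ and using~\eqref{eq:A-L3}, we get $\mu(A\phi)=0$, and thus $\mu(f)=0$.

Now define
$$\hat\psi(y):=\int\langle\hat h(x),\beta^N(x,y)-b(x)\rangle\,\mu(dx),\qquad\hat f:=\hat\phi-\hat\psi.$$
One has $|\hat\psi|\le C\ell$ and $\mu(|\hat\psi-A\hat\phi|)\le\ell\eta_N$. Hence $|\hat f-f|\le C\ell$ and, by~\eqref{eq:A-L3}, $\mu(|\hat f-f|)\le C\ell\eps$. Theorem~\ref{thm:main} with $k=1$ then gives
$$\E_P\Big|\frac1{\sqrt N}\sum_i(\hat f-f)(X^i)\Big|\le C\ell\sqrt N\,\eps\longrightarrow0.$$
It therefore suffices to prove that $N^{-1/2}\sum_i\hat f(X^i)$ converges in law to $\mathcal N(0,\mu(\phi^2))$.

\subsection{The martingale part}

For $x\in\cC$ set
$$D_i(x):=e(x)+\frac1m\sum_{j\ne i}g(x,X^j),\qquad u_i(x):=\langle\hat h(x),D_i(x)\rangle.$$
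Under $P$ one has $dB^i=D_i(X^i)\,dt+dW^i$, where the $W^i$ are independent Brownian motions. Consequently,
\begin{equation}\label{eq:phi-hat}
\hat\phi(X^i)=\phi_0(X^i)+\int_0^T\hat h_t(X^i)\cdot dW^i_t+u_i(X^i).
\end{equation}
Since $e+g=\beta^N-b$, we also have $\sum_i\mu(u_i)=\sum_j\hat\psi(X^j)$. Thus
\begin{equation}\label{eq:decomposition}
\sum_i\hat f(X^i)=\sum_i\phi_0(X^i)+\sum_i\int_0^T\hat h_t(X^i)\cdot dW^i_t+\sum_i\big(u_i(X^i)-\mu(u_i)\big).
\end{equation}

Divide this identity by $\sqrt N$. The first sum is $\cF_0$-measurable, has i.i.d.\ centred terms, and converges in law to $\mathcal N(0,\mu(\phi_0^2))$. The second one is the terminal value of a continuous martingale $\mathcal M$ with
$$\langle\mathcal M\rangle_T=\frac1N\sum_i\|\hat h(X^i)\|^2.$$
By Theorem~\ref{thm:main} with $k=2$, the mean square of $\langle\mathcal M\rangle_T-\mu(\|\hat h\|^2)$ is at most $C\ell^4\eps$. So $\langle\mathcal M\rangle_T$ tends in probability to $\sigma^2:=\mu(\|h\|^2)$.

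Stop the martingale $\exp(\mathrm i s\mathcal M+\frac{s^2}2\langle\mathcal M\rangle)$ when $\langle\mathcal M\rangle$ reaches $\sigma^2+1$. It is then bounded, and we deduce that $\E_P[\exp(\mathrm i s\mathcal M_T)\,|\,\cF_0]$ tends to $\exp(-s^2\sigma^2/2)$ in $L^1$. The first two sums together therefore converge to a centred Gaussian law with variance $\mu(\phi_0^2)+\sigma^2=\mu(\phi^2)$.

\subsection{End of the proof of Theorem~\ref{thm:clt}}

We have to show that the last sum in~\eqref{eq:decomposition} is $o(\sqrt N)$ in probability. Let $\chi$ and $\chi_\ell$ be the projections of $\R$ onto $[-1,1]$ and $[-\ell^2,\ell^2]$. Set
$$U_i:=\chi_\ell(u_i(X^i))-\mu(\chi_\ell\circ u_i),\qquad R:=\frac1{\sqrt N}\sum_iU_i.$$

\emph{Step 1: The truncation is negligible.} By~\eqref{eq:phi-hat}, $|u_i(X^i)|$ is at most $2$ plus the modulus of a stochastic integral whose bracket is bounded by $\ell^2$. For $N$ large,
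$$P\big(\max_i|u_i(X^i)|>\ell^2\big)\le2N\exp\Big(-\frac{(\ell^2-2)^2}{2\ell^2}\Big)\longrightarrow0.$$
Next, $|u_i|\le\ell\|D_i\|$ implies the pointwise bounds
$$|u_i-\chi_\ell\circ u_i|\le\ell\,\Phi(\|D_i\|),\qquad(\chi_\ell\circ u_i)^2\le\ell^4\,\Phi(\|D_i\|).$$
The variable $\Lambda:=\int\Phi(\|D_N(x)\|)\mu(dx)$ is bounded by a constant, in view of~\eqref{eq:g-schur}. By Proposition~\ref{prop:cost},
$$\E_Q\Lambda=\E_Q\Phi(\|D_N(X^N)\|)\le C\eps.$$
Lemma~\ref{lem:transfer} gives $\E_P\Lambda\le C\eps$. By exchangeability,
$$\frac1{\sqrt N}\sum_i\E_P|\mu(u_i-\chi_\ell\circ u_i)|\le C\ell\sqrt N\,\eps\longrightarrow0.$$
It thus remains to prove that $R$ tends to $0$ in probability. We note that $|U_N|\le2\ell^2$ and $\E_QU_N^2\le\ell^4\E_Q\Lambda$. Using Lemma~\ref{lem:transfer} again,
\begin{equation}\label{eq:U}
\E_QU_N^2+\E_PU_N^2\le C\ell^4\eps.
\end{equation}

\emph{Step 2: Removal of the last particle.} Define $R'$ like $R$, but omit $U_N$ and delete the term $j=N$ from each $D_i$. Then $R'$ depends on $X^1,\dots,X^{N-1}$ only, and
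$$\sqrt N\,|R-R'|\le2\ell^2+\frac\ell m\sum_{i<N}\|g(X^i,X^N)\|+\ell\int\|g(x,X^N)\|\,\mu(dx).$$
By~\eqref{eq:g-schur}, $\E_Q|R-R'|\le C\ell^2/\sqrt N$. The variable $\zeta:=(\chi(R)-\chi(R'))^2$ is at most $\min(4,2|R-R'|)$. Lemma~\ref{lem:transfer} and~\eqref{eq:ell} thus give $\E_P\zeta\le C\ell^2/\sqrt N$.

Under $Q$, the variable $U_N$ is centred conditionally on the first $N-1$ particles, so that $\E_Q[U_N\chi(R')]=0$. By Lemma~\ref{lem:transfer} with $c=2\ell^2$ and by~\eqref{eq:U},
$$|\E_P[U_N\chi(R')]|\le C\ell^2\eps.$$
Finally, exchangeability and the Cauchy--Schwarz inequality yield
\begin{align*}
\E_P\Phi(|R|)=\sqrt N\,\E_P[U_N\chi(R)]&\le\sqrt N\,|\E_P[U_N\chi(R')]|+\sqrt N\,\big(\E_PU_N^2\;\E_P\zeta\big)^{1/2}\\
&\le C\ell^2\sqrt N\,\eps+C\big(\ell^6\sqrt N\,\eps\big)^{1/2}.
\end{align*}
This tends to $0$ by~\eqref{eq:ell}, which completes the proof.\qed

\section{Examples}\label{sec:examples}

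\subsection{Optimality: Proof of Theorem~\ref{thm:sharp}}

Take $d=1$, $T=1$ and $X_0=0$, with marks $\xi_i$ uniformly distributed on $E=\R/\mathbb Z$. Choose a Borel function $w\ge0$ such that $w(\xi_1)$ has the law of $G$, and set
$$\beta_t(x,y):=w(x_*-y_*),\qquad\bar w:=\E G.$$
Then $\kappa(I)=\bar w|I|^{1/2}$, so~\eqref{H} holds, and $\Xi$ has the law of $G$. With $m=N-1$, the solutions are
$$X_t=W_t+\bar wt,\qquad X^{i,N}_t=W^i_t+\frac tm\sum_{j\ne i}w(\xi_i-\xi_j).$$
For fixed $i$, the last sum consists of $m$ independent copies of $G$.

\emph{Proof of 1.} Let $Y:=G-\bar w$ and $z:=\E[\exp(\mathrm iY/m)-1-\mathrm iY/m]$. One has $m|z|\le2m\,\E\,\Phi(|Y|/m)\to0$. Therefore,
\begin{equation}\label{eq:bias}
\big|\E\exp(\mathrm iX_1^{1,N})-\E\exp(\mathrm iX_1)\big|=\exp(-\tfrac12)\,|(1+z)^m-1|\ge\tfrac12\,m|z|
\end{equation}
for $N$ large. There is $c>0$ such that $1-\cos s+s-\sin s\ge c\,\Phi(|s|)$ for all $s\ge-1$. Hence, for $m\ge\bar w$,
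$$2|z|\ge-\operatorname{Re}z-\operatorname{Im}z\ge c\,\E\,\Phi(|Y|/m).$$
On the one hand, $m\,\E\,\Phi(|Y|/m)\ge\E\,\Phi(|Y|)/m$, and $\E\,\Phi(|Y|)>0$. On the other hand, by~\eqref{eq:subadd},
$$\rho_N\le\frac1N+m\,\E\,\Phi(G/m)\le2m\,\E\,\Phi(|Y|/m)+\frac{1+2\bar w^2}m.$$
Thus the left-hand side of~\eqref{eq:bias} is at least a constant times $\rho_N$.

\emph{Proof of 2.} The variables $w(\xi_i-\xi_j)$, $i\le k<j$, are pairwise independent. For $r\ge1$ the second moment method gives
\begin{equation}\label{eq:kick}
\P(\text{one of the first $k$ particles has drift larger than }r)\ge\frac s{1+s},\qquad s:=\frac{k(N-k)}{(mr)^\alpha}.
\end{equation}
Take $r=\log N$. By~\eqref{eq:DA}, $s\ge ck\rho_N(\log N)^{-\alpha}$. The Brownian motions are independent of the marks, so the event $\{\max_{i\le k}x^i_1>\log N\}$ has $P^{N,k}$-probability at least $s/(2+2s)$. Its $\mu^{\otimes k}$-probability is $O(N^{-2})$. This proves the lower bound.

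Now let $f(x)$ be $\cos x_1$ or $\sin x_1$. Replace $(\xi_j,W^j)$ by an independent copy, with mark $\xi'_j$. The sum $\sum_if(X^{i,N})$ changes by at most
$$2+\sum_{i\ne j}\min\Big(2,\frac{w(\xi_i-\xi_j)}m\Big)+\sum_{i\ne j}\min\Big(2,\frac{w(\xi_i-\xi'_j)}m\Big).$$
Each of these two sums has independent terms, and its second moment is at most $\bar w^2+2\bar w$. By the Efron--Stein inequality, the variance of $N^{-1/2}\sum_i(f(X^{i,N})-\mu(f))$ is bounded. Convergence to a centred Gaussian law would then force its mean to tend to $0$. For $\alpha\le3/2$ one has $\liminf\sqrt N\rho_N>0$, so~\eqref{eq:bias} shows that this cannot happen for both functions.

\emph{Proof of 3.} Take $G$ as in 2, with $p<\alpha<2$. Extend the model to $T=2$ by setting $\beta_t(x,y):=\exp(y_1)$ for $1<t\le2$. Both equations remain explicitly solvable. The moment bound holds because $\E G^p<\infty$ and $y_1$ is Gaussian under $\mu$.

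Apply~\eqref{eq:kick} with $k=\lfloor N/2\rfloor$ and $r=N^\delta$, where $\delta>0$ and $\alpha(1+\delta)<2$. Then $s\to\infty$. With probability tending to one, $\max_i\sup_{t\le2}|W^i_t|\le\log N$ and $X^{i,N}_1\ge N^\delta-\log N$ for some $i\le k$. On this event, the drift of the last particle on $(1,2]$ is at least $N^{-2}\exp(N^\delta)$. Hence $X_2^{N,N}\to\infty$ in probability, and we conclude by exchangeability.\qed

\subsection{Singular forces}\label{sec:forces}

Let $K:\R^d\to\R^d$ be a Borel function and
$$\beta_t(x,y):=K\big(q_t(x)-q_t(y)\big),$$
where $q_t(x)$ is the position of the particle. For first order dynamics, $q_t(x):=x_t$. For second order dynamics, $x_t$ is the momentum, the mark is the initial position, and
$$q_t(x):=x_*+\int_0^tv(x_s)\,ds$$
for a locally bounded Borel function $v$. Newtonian particles correspond to $v(\xi)=\xi$, and relativistic particles to the bounded function $v(\xi)=\xi/\sqrt{1+|\xi|^2}$.

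\begin{thm}\label{thm:forces}
Let $\mu$ be a solution to~\eqref{eq:MV} under which the densities of $q_t$, $t\le T$, are uniformly bounded.
\begin{enumerate}
\item If $K\in L^2+L^\infty$, then~\eqref{H} holds, $\E\,\Xi^2<\infty$ and $\rho_N\le C/N$.
\item Consider second order dynamics with $d\ge2$ and $v$ bounded. Suppose that
$$|K(z)|\le C(1+|z|^{-a}),\qquad\frac d2\le a<d-\frac12,$$
and set $\alpha:=\frac{2d-2}{2a-1}\in(1,2]$. Then~\eqref{H} holds, $\E\,\Xi^p<\infty$ for $0<p<\alpha$, and
$$\rho_N\le CN^{1-\alpha}\quad\text{if }a>\frac d2,\qquad\rho_N\le C\,\frac{\log N}N\quad\text{if }a=\frac d2.$$
If $\beta^N$ is obtained by cutting off $K$ inside a ball centred at $0$ of radius at most $N^{-2/(2a-1)}$, then $\eta_N\le CN^{1-\alpha}$.
\end{enumerate}
\end{thm}

\begin{proof}
In the first case, the integral of $\|\beta(x,y)\|_I^2$ with respect to $\mu$ in either variable is at most $C|I|$, uniformly in the other variable. All the claims follow.

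In the second case the bound on $K$ is even, so it suffices to integrate in one variable. Fix $y\in\cC$, let $X$ have law $\mu$, and set $r_t:=|q_t(X)-q_t(y)|$. This function of $t$ is Lipschitz, with a constant which does not depend on $X$ or $y$. Let $0<s\le1$. If $\inf_tr_t\le s$, then $r_t\le Cs$ at one of the at most $C/s$ points of a grid of mesh $s$. Since the densities are bounded,
$$\P\big(\inf_tr_t\le s\big)\le Cs^{d-1},\qquad\E\big\|\beta(X,y)\ind{s/2<r\le s}\big\|_I^2\le C|I|\,s^{d-2a}.$$
By H\"older's inequality, for $1\le p<\alpha$ the $L^p$ norm of $\|\beta(X,y)\ind{s/2<r\le s}\|_I$ is at most
$$Cs^{(d-1)(\frac1p-\frac12)}\,|I|^{1/2}s^{\frac d2-a}=C|I|^{1/2}s^{\frac{d-1}p+\frac12-a}.$$
The last exponent is positive. Summing over dyadic scales, we obtain
\begin{equation}\label{eq:near}
\Big(\E\big\|\beta(X,y)\ind{r\le s}\big\|_I^p\Big)^{1/p}\le C|I|^{1/2}s^{\frac{d-1}p+\frac12-a}.
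\end{equation}
The force is bounded on $\{r>1\}$. Thus~\eqref{eq:near} with $s=1$ gives $\kappa(I)\le C|I|^{1/2}$ and $\E\,\Xi^p<\infty$.

Now write $\Xi\le\Xi'+\Xi''$, where $\Xi'$ collects the times at which the distance exceeds $s$, and $\Xi''$ the other times. By~\eqref{eq:subadd} and~\eqref{eq:near} with $p=1$,
$$\rho_N\le\frac{1+2\,\E(\Xi')^2}N+2\,\E\,\Xi''\le\frac CN\Big(1+\int_s^1u^{d-1-2a}\,du\Big)+Cs^{d-\frac12-a}.$$
The choice $s=N^{-2/(2a-1)}$ gives the bounds on $\rho_N$. For the cut-off in the statement, $\eta_N\le2\,\E\,\Xi''\le CN^{1-\alpha}$.
\end{proof}

For relativistic particles with the Coulomb or the gravitational force, $a=d-1$. Theorem~\ref{thm:main} then gives the rate $k\log N/N$ in dimension $2$, and the rate $kN^{-1/(2d-3)}$ in dimension $d\ge3$. The moment condition of Theorem~\ref{thm:clt} holds when $a<(4d-1)/6$, which includes both forces in dimension $2$.

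\begin{remark}[Short times]
On a short time interval, no assumption on the limit is needed. For first order dynamics, suppose that the initial density is bounded. For second order dynamics, suppose that the initial density in phase space is dominated by an integrable function of the momentum. The displacement $q_t-q_0$ does not involve $q_0$, so the densities of $q_t$ under $\mu^0$ are uniformly bounded. The above estimates then hold with $\mu^0$ in place of $\mu$. In both cases of Theorem~\ref{thm:forces}, Proposition~\ref{prop:existence} below thus provides a solution satisfying~\eqref{H} for $T$ small enough.
\end{remark}

\section{Conclusion}

We have shown what the moments examined in~\cite{OT} imply for a particle system with drift interaction. Finite first moments, small on short time intervals, give uniqueness and propagation of chaos in total variation, provided that they control the force exerted by a trajectory as well as the force which it feels. The tail of $\Xi$ then determines the best rate which can be guaranteed. A moment of order larger than $3/2$ gives the usual Gaussian fluctuations, and a second moment gives the usual rate $k/N$.

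Three limitations should be kept in mind. First, we do not treat interactions in the diffusion coefficient, for which the laws on path space are in general mutually singular. Second, the suprema in~\eqref{H} run over all trajectories. For first order or Newtonian dynamics we have therefore checked~\eqref{H} for square integrable forces only, which excludes the planar Keller--Segel kernel. Third, $\rho_N$ is optimal among the kernels with a given law of $\Xi$. A particular model, or a smooth observable at a fixed time, may converge faster.

\appendix

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

Here $C$ denotes universal constants. Set $\gamma:=\E\,\Phi(\Sigma)$ and
$$\tau:=t\wedge\inf\{s:\ Z_s\ge2\ \text{ or }\ \langle M\rangle_s\ge1\}.$$
Then $\E\langle M\rangle_\tau\le\gamma$ and $\E(Z_\tau-1)^2=\E\int_0^\tau Z_s^2\,d\langle M\rangle_s\le4\gamma$. Consequently $\P(\tau<t)\le5\gamma$. As $Z$ is a positive supermartingale,
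$$\E[Z_t\ind{\tau<t}]\le\E[Z_\tau\ind{\tau<t}]\le10\gamma.$$
It follows that $\E|Z_t-Z_\tau|\le20\gamma$ and
$$\E\,\Phi(|Z_t-1|)\le\E(Z_\tau-1)^2+\E[(Z_t+1)\ind{\tau<t}]\le19\gamma.$$
Davis' inequality and the bound $\Sigma\le1+\Phi(\Sigma)$ give
$$\E|M_t-M_\tau|\le C\,\E[\Sigma\ind{\tau<t}]\le C\gamma.$$
Moreover $Z_\tau-1-M_\tau=\int_0^\tau(Z_s-1)\,dM_s$. By the inequalities of Davis, Cauchy--Schwarz and Doob,
$$\E|Z_\tau-1-M_\tau|\le C\,\E\Big[\sup_{s\le\tau}|Z_s-1|\,\langle M\rangle_\tau^{1/2}\Big]\le C\gamma.$$
This proves~\eqref{eq:second-order}. Inequality~\eqref{eq:first-order} follows, since $\E|M_t|\le C\,\E\Sigma$ and $\gamma\le\E\Sigma$.\qed

\section{A local existence result}

\begin{prop}\label{prop:existence}
For each $p>1$ there is $c_p>0$ such that, if
$$\sup_x\int\|\beta(x,y)\|^p\,\mu^0(dy)\le c_p^p\quad\text{and}\quad\sup_y\int\|\beta(x,y)\|^p\,\mu^0(dx)\le c_p^p,$$
then~\eqref{eq:MV} has a solution which satisfies~\eqref{H} with $L=1$.
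\end{prop}

\begin{proof}
Let $p'$ be the conjugate exponent of $p$. The constants below depend on $p$ only. Let $\mathcal B$ be the set of progressively measurable drifts $u$ such that $|u|_*:=\sup_x\|u(x)\|\le1$. It is complete for $|\cdot|_*$ once drifts at distance zero are identified. For $u\in\mathcal B$, let $Z^u$ be the density with respect to $\mu^0$ of the solution with drift $u$. The exponential formula and the Burkholder--Davis--Gundy inequality give
$$\|Z^u\|_{L^{2p'}(\mu^0)}\le C,\qquad\|\log Z^u-\log Z^v\|_{L^{2p'}(\mu^0)}\le C|u-v|_*.$$
Since $|Z^u-Z^v|\le(Z^u+Z^v)|\log Z^u-\log Z^v|$, we get $\|Z^u-Z^v\|_{L^{p'}(\mu^0)}\le C|u-v|_*$.

Set $\Theta u(x):=\int\beta(x,y)Z^u(y)\,\mu^0(dy)$. By the Minkowski and H\"older inequalities,
$$|\Theta u|_*\le Cc_p,\qquad|\Theta u-\Theta v|_*\le Cc_p|u-v|_*.$$
For $c_p$ small, $\Theta$ has a fixed point $u\in\mathcal B$, and $\mu:=Z^u\mu^0$ solves~\eqref{eq:MV}. H\"older's inequality also gives $\kappa([0,T])\le Cc_p$, which is at most $\kappa_0$ for $c_p$ small.
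\end{proof}

\end{document}
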